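# Maxmin-fair matching with O(log log n) minimum-cost flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** When jobs, seats or organs are allotted by a matching algorithm, the choice among maximum matchings decides who is left out. García-Soriano and Bonchi proposed drawing the matching from a *maxmin-fair* distribution. For bipartite graphs with $n$ vertices, $m$ edges and the individuals on one side, they did so in $O((n^2+mn^{2/3})\log^2 n)$ expected time. Flows can now be computed in near-linear time, so the remaining overhead of fairness is the number of flow computations. On sparse graphs, the known reductions use logarithmically many.

We show that $O(\log\log n)$ minimum-cost flows suffice. Each has $O(m)$ arcs and polynomially bounded data, and needs $O(m\log n)$ additional time. The reduction is deterministic and exact. Its output is an $O(n)$-word description of a maxmin-fair distribution, from which a matching is drawn in $O(n)$ expected time. General graphs need one additional maximum matching computation and $O(m)$ expected time per draw. The same output yields a deterministic sequence of matchings that is lexicographically fairest over every window of consecutive rounds.

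## 1 Introduction

An agency that fills as many jobs as it can will usually have many ways of doing so, and they leave different applicants unemployed. If the choice is left to the internals of a solver, an applicant may lose out because of her position in an input file. García-Soriano and Bonchi [9] address this by randomizing. They ask for a distribution over matchings in which nobody's chance of being matched can be raised, except at the expense of someone whose chance is no higher. Their main theorem finds one in $O((n^2+mn^{2/3})\log^2 n)$ expected time when the graph is bipartite and the individuals form one side.

**The computational overhead of fairness.** Their algorithm first sorts the applicants into blocks of equal probability, by a bisection that uses $O(\log n)$ flow computations. It then turns a fractional matching into a random one. Other tools speed up both steps: flows take near-linear expected time by a recent result of Wice [25], and a fractional matching can be rounded in $O(m\log n)$ time [13].

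Write $\mathrm{MCF}\ge m\log n$ for the time bound of Wice's minimum-cost flow algorithm, from which his maximum flow algorithm is derived. These substitutions give $O(\mathrm{MCF}\cdot\log n)$. To our knowledge this is the best bound for sparse graphs that follows from the literature. We improve it to $O(\mathrm{MCF}\cdot\log\log n)$.

Bisection learns one bit of each probability per flow. A flow with costs can test $K$ thresholds at once, but the usual construction spends $K$ arcs per applicant, which cancels the gain. We avoid this expense by using the fact that jobs come in whole numbers.

**Example 1 (Small groups cannot stand alone).** Suppose all probabilities are known to lie between $0.6180$ and $0.6181$. For any nonempty group of at most ten applicants, the expected number of jobs it receives is then at least $0.05$ away from every integer. The group must therefore share jobs with outsiders, by an amount 500 times larger than the remaining uncertainty. So applicants are tied together in large clusters, and the members of a cluster can test one threshold each.

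More precision gives larger clusters, and larger clusters give more precision. The argument breaks down near simple fractions such as $1/2$, which need separate treatment.

**Overview of our contributions.**

- We reduce one-sided maxmin-fair bipartite matching to $O(\log\log n)$ minimum-cost flows of linear size (Theorem 1, Section 4). The resulting distribution is stored in $O(n)$ words.
- We extend the reduction to arbitrary graphs and sets of individuals, at the price of one maximum matching computation (Theorem 3, Section 5).
- When the same instance recurs, we derive a deterministic schedule. In every window of rounds it matches each individual her expected number of times, rounded up or down (Theorem 4, Section 6).

Our calls are to minimum-cost flow, whereas those of [9] are to maximum flow. The saving of a factor $\log n/\log\log n$ is thus measured with one solver used for both problems, as in [25].

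## 2 Problem definition

Let $G=(V,E)$ be a simple graph with $n\ge3$ vertices, $m$ edges and no isolated vertex, and let $\mathcal U\subseteq V$ be a set of *users*. A set of vertices is *matchable* if some matching covers it. For a distribution $D$ over matchings, the *satisfaction probability* $D[u]$ is the probability that $u$ is covered.

**Definition 1 (Maxmin-fairness [9]).** A distribution $F$ is *maxmin-fair* if, whenever a distribution $D$ and a user $u$ satisfy $D[u]>F[u]$, some user $v$ satisfies $D[v]<F[v]\le F[u]$.

**Problem 1.** Given $G$ and $\mathcal U$, draw a matching from a maxmin-fair distribution.

Until Section 5 we consider the *one-sided bipartite* case: $G$ has sides $L$ and $R$, and $\mathcal U=L$. The vertices of $R$ are called *jobs*. We use a word RAM with $\Theta(\log n)$-bit words, and logarithms are binary unless a base is shown.

| Symbol | Meaning |
|---|---|
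| $\Gamma(S)$ | set of neighbours of $S\subseteq L$ |
| $f(S)$ | size of $\Gamma(S)$; a submodular function |
| $w(S)$ | $\sum_{u\in S}w_u$, for a vector $w$ indexed by users |
| $\lambda_u$ | level of user $u$ (Section 3) |
| $T(t)$ | set of users of level less than $t$ |
| $\phi_t(S)$ | $f(S)-t\lvert S\rvert$ |

Our reduction works with any solver that returns integral minimum-cost flows. The fastest we know is the following.

**Fact 1 (Wice [25, Theorem 2.1]).** In a directed multigraph with $N$ vertices and arcs, whose capacities, costs and demands are integers of magnitude $N^{O(1)}$, an integral minimum-cost flow can be found by a Las Vegas algorithm in $N\log^{O(1)}N$ expected time.

We also use standard cycle cancelling with dynamic trees.

**Fact 2 ([23]; see also [13]).** Nonnegative integer values on the edges of a bipartite graph can be replaced, in $O(m\log n)$ time, by nonnegative integer values that have the same sum at every vertex and whose support is a forest.

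## 3 Levels and fair decompositions

This section collects the properties of fair decompositions that we need. They belong to the known theory [2, 6, 9]. Proofs in our notation are given in Appendix A.

An *assignment* is a vector $x\in\mathbb R_{\ge0}^E$ with $\sum_u x_{uv}=1$ for every job $v$. The *load* of user $u$ is $x_u=\sum_v x_{uv}$, and it may exceed 1. Every $S\subseteq L$ satisfies

$$f(S)-x(S)=\sum_{v\in\Gamma(S),\ u\notin S}x_{uv}\ \ge 0.\tag{1}$$

By strict convexity, all assignments minimizing $\sum_u x_u^2$ have the same loads. We call these the *levels* $\lambda_u$. The level of a job is the least level of its neighbours. For an interval $I$, the *piece* $G[I]$ is the subgraph induced by the users and jobs whose level lies in $I$. A nonempty piece with a single level is a *block*.

**Lemma 1.**

(a) For every $t$, $f(T(t))=\lambda(T(t))$. Every level is a positive fraction with denominator at most $|L|$.

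(b) For every $t$ and $S\subseteq L$,
$$\phi_t(S)-\phi_t(T(t))\ \ge \sum_{u\in S\triangle T(t)}|\lambda_u-t|.$$

(c) A piece has no isolated vertex, and its vertices have the same levels in the piece as in $G$.

(d) Any distribution with satisfaction probabilities $p_u=\min(1,\lambda_u)$ is maxmin-fair.

By (c), each piece can be treated as an instance of its own. Given the sets $T(t)$ for some thresholds, we can split a piece at those thresholds in linear time. Each job joins the lowest part in which it has a neighbour, and edges between parts are dropped.

For a weight vector $w$ on the users, the minimizers of the submodular function $f(S)-w(S)$ are closed under intersection. Let $Z(w)$ be the smallest one.

**Lemma 2.** Let $Z=Z(w)$ and $T=T(t)$, for any $w$ and $t$.

(a) $(w-\lambda)(T\setminus Z)\le0$ and $(w-\lambda)(Z\setminus T)\ge0$.

(b) If $w_u>\lambda_u$ for all $u\in T$, then $T\subseteq Z$.

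(c) If $w_u\le\lambda_u$ for all $u\notin T$, then $Z\subseteq T$.

## 4 A faster algorithm for maxmin-fair matching

Put
$$d=2+m/n,\qquad \tau=1+\log\log_d n\ \le\ 1+\log\log n.$$
In this section we prove our main result.

**Theorem 1.** For one-sided bipartite matching, a deterministic reduction computes an $O(n)$-word description of a maxmin-fair distribution using

- $O(\tau)$ minimum-cost flow computations, on networks with $O(m)$ arcs and integer data of magnitude $n^{O(1)}$, and
- $O(\tau\, m\log n)$ further time.

A matching can be drawn from the description in $O(n)$ expected time. In particular, this case of Problem 1 is solved exactly in $O(\mathrm{MCF}\cdot\log\log n)$ expected time.

### 4.1 Overview of our techniques

1. One flow finds $Z(w)$ for a whole increasing sequence of weight vectors, at the cost of one arc for each change of a weight (Section 4.2).
2. If the levels of a piece are far from all simple fractions, its users can be ordered so that every relevant cut consists of few runs (Section 4.3).
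3. Dealing out thresholds cyclically along this order locates most levels approximately. Three more flows make the answer exact for everyone (Section 4.4).
4. A search that treats simple fractions separately finds the blocks in $O(\tau)$ rounds (Section 4.5).
5. Laying out a forest on a circle gives the distribution within each block (Section 4.6).

We describe networks with rational capacities, which are scaled to integers before a solver is called. Their denominators are bounded in Section 4.5.

### 4.2 Many cuts from one flow

Consider weight vectors $0=w^0\le w^1\le\dots\le w^K$. A *jump* is a pair $(u,j)$ with $w_u^j>w_u^{j-1}$. We specify the sequence by listing its jumps. We specify an increasing chain of sets by the index at which each user enters it.

**Lemma 3 (Sweep).** If there are $N$ jumps, the sets $Z(w^1)\subseteq\dots\subseteq Z(w^K)$ can be found with one minimum-cost flow on $O(m+N)$ arcs and $O(m+N+K)$ further time.

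*Proof.* Add a vertex $s$. For each jump $(u,j)$, add an arc $s\to u$ of *index* $j$, capacity $w_u^j-w_u^{j-1}$ and cost $j-K-1<0$. Direct each edge from its user to its job, with capacity 2 and cost 0. Join every job to $s$ by an arc of capacity 1 and cost 0. Compute a minimum-cost circulation. No arc from a user to a job can be saturated.

Let $y_u^j\le w_u^j$ be the flow entering $u$ on arcs of index at most $j$. For every $S\subseteq L$,

$$f(S)-w^j(S)\ \ge\ y^j(S)-w^j(S)\ \ge\ y^j(L)-w^j(L).\tag{2}$$

Let $Z_j$ be the set of users reachable, in the residual network without $s$, from a user with $y_u^j<w_u^j$. The jobs of $\Gamma(Z_j)$ receive flow only from $Z_j$. There is no negative residual cycle, so all these jobs are saturated and no user of $Z_j$ receives flow on an arc of index greater than $j$. Hence both inequalities in (2) are tight for $Z_j$.

Any other minimizer $S$ must also make them tight. By the second, $S$ contains every user with $y_u^j<w_u^j$. By the first, $\Gamma(S)$ receives flow only from $S$. So $S\supseteq Z_j$, and $Z_j=Z(w^j)$.

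The starting sets grow with $j$, so one incremental graph search finds all the $Z_j$. ∎

Lemma 2 gives $Z(t\mathbf 1)=T(t)$. A *plain sweep*, which uses constant vectors, therefore splits a piece at $K$ thresholds with $K$ jumps per user. Our aim is to do the same with $O(1)$ jumps per user on average.

### 4.3 Ordering the users

**Definition 2.** An interval $[\alpha,\beta)$ of width $\Delta=\beta-\alpha$ is *$Q$-clear*, for an integer $Q\ge1$, if every fraction with denominator at most $Q$ is at distance at least $Q\Delta$ from $[\alpha,\beta]$.

Subintervals of a $Q$-clear interval are $Q$-clear. Integers count as fractions, so clearness implies $Q\Delta\le1/2$.

In this subsection and the next we work inside a nonempty piece $H=G[I]$, where $I=[\alpha,\beta)$ and $\alpha\ge0$. It has user set $U$ and $m_H$ edges. If $I$ is $Q$-clear then $Q<|U|$, by Lemma 1(a) applied to $H$. A *run* in an ordering of $U$ is a set of consecutive users.

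**Lemma 4.** Suppose $I$ is $Q$-clear. With one flow computation and $O(m_H\log n)$ further time, we can order $U$ so that every $S\subseteq U$ with $f(S)\le\beta|S|$ is a union of at most $4|U|/Q$ runs.

*Proof.* The levels lie in $I$, so there is an assignment $x$ with all loads in $[\alpha,\beta]$. Find one by a flow computation, and make its support a forest by Fact 2. Call a forest edge *heavy* if its value is at least $Q\Delta/2$, and *light* otherwise. A *cluster* is a component of the forest after the light edges are deleted. List the users cluster by cluster, in depth-first preorder within each cluster.

We first count the clusters. Take one with $a\le Q$ users and $b$ jobs, and let $X$ be the total load of its users. If $a\ge1$, then $X/a\in[\alpha,\beta]$, so
$$|X-b|=a\,|X/a-b/a|\ge Q\Delta.$$
If $a=0$, the cluster is a single job and $|X-b|=1\ge Q\Delta$. Edges inside the cluster contribute equally to $X$ and to $b$. Thus the light edges leaving it carry at least $Q\Delta$ in total, and there are at least three of them.

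Contracting all clusters leaves a forest, and a forest has at least as many leaves as vertices of degree three or more. Every leaf is a cluster with more than $Q$ users, and there are at most $|U|/Q$ such clusters. Hence there are at most $2|U|/Q$ clusters in all.

Now let $f(S)\le\beta|S|$, and call an edge *cut* if exactly one of its ends is in $S\cup\Gamma(S)$. By (1), the cut edges carry $f(S)-x(S)\le\Delta|U|$ in total. So at most $2|U|/Q$ heavy edges are cut.

A depth-first tour of a cluster with $c$ cut edges enters or leaves $S\cup\Gamma(S)$ at most $2c$ times. The list of the cluster's users is a subsequence of the tour, so $S$ occupies at most $c+1$ runs in it. Summing over the clusters gives the bound. ∎

### 4.4 Dividing a clear interval

**Lemma 5.** Let $K\ge2$ be an integer and suppose $I$ is $K^5$-clear. Then $H$ can be split exactly according to the $K$ equal subintervals of $I$, using five minimum-cost flows on $O(m_H)$ arcs and $O(m_H\log n)$ further time.

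*Proof.* Put $\delta=\Delta/K$. For every integer $j$, let $t_j=\alpha+j\delta$ and $T_j=T(t_j)$. Thus $T_j=\emptyset$ for $j\le0$ and $T_j=U$ for $j\ge K$. We must find, for each user, the index $i(u)\in\{1,\dots,K\}$ with
$$t_{i(u)-1}\le\lambda_u<t_{i(u)}.$$
All sweeps below range over $j=1,\dots,K$.

*Estimating the indices.* Order the users by Lemma 4 with $Q=K^5$, and label them cyclically $1,2,\dots,K,1,2,\dots$. Let $w_u^j=\beta$ if the label of $u$ is at most $j$, and $w_u^j=\alpha$ otherwise. Each user has at most two jumps. A sweep gives the sets $Z_j=Z(w^j)$, and $Z_K=U$ by Lemma 2(b).

Let $e(u)$ be the least $j$ with $u\in Z_j$. Call $u$ *good* if $|e(u)-i(u)|\le1$, and let $B$ be the number of users that are not good.

Any $K$ consecutive users have total $w^j$-weight exactly $Kt_j$. So the weight of a run differs from $t_j$ times its length by at most $K\Delta$. By Lemma 4, every $S$ with $f(S)\le\beta|S|$ satisfies

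$$\bigl|\,w^j(S)-t_j|S|\,\bigr|\le 4\Delta|U|/K^4.\tag{3}$$

This applies to $T_j$, because $f(T_j)=\lambda(T_j)$. It also applies to $Z_j$, because comparison with the empty set gives $f(Z_j)\le w^j(Z_j)$. Since $Z_j$ minimizes $f-w^j$, Lemma 1(b) and (3) yield

$$\sum_{u\in Z_j\triangle T_j}|\lambda_u-t_j|\ \le\ \phi_{t_j}(Z_j)-\phi_{t_j}(T_j)\ \le\ 8\Delta|U|/K^4.\tag{4}$$

A user with $e(u)\ge i(u)+2$ contributes at least $\delta$ to (4) for $j=i(u)+1$. A user with $e(u)\le i(u)-2$ does so for $j=i(u)-2$. Summing over $j$ gives $B\delta\le8\Delta|U|/K^3$, that is,

$$B\le 8|U|/K^2.\tag{5}$$

*Certifying the estimates.* We do not know which users are good, so we next compute bounds that hold for all of them. Run two sweeps, each with at most two jumps per user:

$$
\underline w_u^j=\begin{cases}\alpha&\text{if } j<e(u)+2,\\ t_{e(u)+2}&\text{otherwise,}\end{cases}
\qquad
\overline w_u^j=\begin{cases}t_{e(u)-3}&\text{if } j\le e(u)-3,\\ \beta&\text{otherwise.}\end{cases}
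$$

Write $Z_j^-=Z(\underline w^j)$ and $Z_j^+=Z(\overline w^j)$. Since $\alpha\le\underline w_u^j\le t_j\le\overline w_u^j\le\beta$, Lemma 2(b,c) gives
$$Z_j^-\subseteq T_j\subseteq Z_j^+.$$

We show that these inclusions are nearly tight. Every weight differs from every level by at most $K\delta$.

- A good user $u\in T_{j-3}$ has $i(u)+1\le e(u)+2\le j$, so $\underline w_u^j-\lambda_u\ge\delta$. By Lemma 2(a), $\underline w^j-\lambda$ has nonpositive sum over $T_{j-3}\setminus Z_j^-$. This set therefore contains at most $KB$ good users.
- A good user $u\notin T_{j+3}$ has $j\le e(u)-3\le i(u)-2$, so $\overline w_u^j-\lambda_u\le-\delta$. By Lemma 2(a), $\overline w^j-\lambda$ has nonnegative sum over $Z_j^+\setminus T_{j+3}$. This set too contains at most $KB$ good users.

Each of the two sets thus has size at most $(K+1)B$. A user belongs to $T_{j+3}\setminus T_{j-3}$ for at most six values of $j$. By (5),

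$$\sum_{j=1}^K|Z_j^+\setminus Z_j^-|\ \le\ 6|U|+2K(K+1)B\ \le\ 30|U|.\tag{6}$$

*Finding the exact indices.* Let $\ell_u$ be the largest $t_j$ with $u\notin Z_j^+$, or $\alpha$ if there is none. Let $h_u$ be the smallest $t_j$ with $u\in Z_j^-$, or $\beta$ if there is none. Then $\ell_u\le\lambda_u<h_u$. Run a last sweep with
$$\hat w_u^j=\min\bigl(h_u,\max(\ell_u,t_j)\bigr).$$

If $u\in T_j$, then $\hat w_u^j\ge\min(h_u,t_j)>\lambda_u$. Otherwise $\hat w_u^j\le\max(\ell_u,t_j)\le\lambda_u$. So $Z(\hat w^j)=T_j$ by Lemma 2(b,c).

Finally, $\ell_u<t_j<h_u$ implies $u\in Z_j^+\setminus Z_j^-$. By (6), the last sweep has at most $32|U|$ jumps. In all we used one flow for the ordering and four sweeps. ∎

### 4.5 Step 1: Finding a fair decomposition

**Theorem 2.** Let $G$ be bipartite with at most $n$ vertices and $m$ edges, and let $d$ be any number with $2\le d\le n$. The piece $G[[1,\infty)]$ and all blocks of level below 1 can be found in $O(1+\log\log_d n)$ rounds. Each round uses at most five minimum-cost flows, on $O(m+nd)$ arcs with integer data $n^{O(1)}$, and $O(m\log n+nd)$ further time.

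We first split $G$ at the threshold 1, and continue with the piece whose interval is $[0,1)$. Put $k_0=\lfloor\log d\rfloor$. An interval *admits* an integer $k\ge1$ if $k\le k_0$ or the interval is $2^{5k}$-clear. This property passes to subintervals. Two operations are available on a piece with interval $I$:

- **Cut**$(t)$ splits it at $t$ by a plain sweep. Nothing needs to be done if $t$ is not interior to $I$.
- **Divide**$(k)$, allowed when $I$ admits $k$, splits it according to $2^k$ equal subintervals. It uses a plain sweep if $k\le k_0$, and Lemma 5 otherwise.

In each round, every unfinished piece performs its next operation in Algorithm 1. Each nonempty part then continues from that point of the algorithm, with its own interval $I$.

A piece is *finished*, and stops at once, when $|I|\le n^{-2}$. Its half-open interval then contains at most one fraction of denominator at most $n$. So the piece is a block, and its level is its number of jobs divided by its number of users.

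> **Algorithm 1: One stage of the search.** On entry, $I$ admits $k$. The first stage has $k=k_0$.
>
> 1. Perform Divide$(k)$ 43 times.
> 2. If $I$ is $2^{10k}$-clear, start a new stage with parameter $2k$. Otherwise find a fraction $\xi$ of denominator at most $2^{10k}$ at distance less than $2^{10k}|I|$ from $I$.
> 3. Perform Cut$(\xi)$. Define $J_g=[\xi,\xi+2^{-gk})$ or $J_g=[\xi-2^{-gk},\xi)$, according to the side of $\xi$ on which $I$ lies.
> 4. Put $g^*=\lceil 2\log n/k\rceil$. Using cuts at the endpoints of the $J_g$, find the largest $g\le g^*$ such that $J_g$ contains the levels of the piece. Search by doubling from $g=32$ and then bisecting.
> 5. Perform Divide$(k)$ six times, and set $\kappa=k$.
> 6. While $32\kappa\le gk$: perform Divide$(\kappa)$ five times, then double $\kappa$.
> 7. Start a new stage with parameter $\kappa$.

*Proof of Theorem 2.* We follow the successive pieces that contain one fixed user.

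*All operations are allowed.* After line 1 we have $|I|\le2^{-43k}$. If the piece is unfinished, this implies $43k<2\log n$. If line 2 finds $\xi$, every point of $I$ is at distance less than $(2^{10k}+1)2^{-43k}\le2^{-32k}$ from $\xi$. Thus line 4 returns some $g\ge32$, after $O(\log g)$ cuts.

If $g=g^*$, the piece is finished. Otherwise $I\subseteq J_g\setminus J_{g+1}$, so every point in the closure of $I$ is at distance between $2^{-(g+1)k}$ and $2^{-gk}$ from $\xi$. We claim that for the rest of the stage

$$k\le\kappa\le gk/16\quad\text{and}\quad |I|\le2^{-(g+1)k-5\kappa}\quad\Longrightarrow\quad I\text{ admits }\kappa.\tag{7}$$

Indeed, $\xi$ is at distance at least $2^{-(g+1)k}\ge2^{5\kappa}|I|$ from $I$. Any other fraction with denominator at most $2^{5\kappa}$ differs from $\xi$ by at least $2^{-10k-5\kappa}$. This is at least $2\cdot2^{-gk}$, because $10k+5\kappa+1\le16\kappa\le gk$. Such a fraction is therefore at distance at least $2^{-gk}\ge2^{5\kappa}|I|$ from $I$, which proves (7).

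Line 5 establishes the hypotheses of (7) for $\kappa=k$, and each iteration of line 6 establishes them for the doubled value. So every Divide is allowed, and the next stage starts with an admitted parameter.

*Number of rounds.* Let a completed stage have parameter $k$, and the next one $k'$. If the stage ends in line 2, then $k'=2k\le\log n$ and it used $O(1)$ operations.

If it ends in line 7, the loop ran at least once, since $g\ge32$. Hence
$$k'\ge2k\qquad\text{and}\qquad gk/32<k'\le gk/16\le\log n.$$
It used $O(\log g)$ operations, which is $O(\log(k'/k))$.

These costs telescope to $O(\log(\log n/k_0))$. The last stage, in which the piece is finished, uses $O(1+\log g^*)$ operations. As $k_0\ge\frac12\log d$, the total is $O(1+\log\log_d n)$.

*Size of the numbers.* The stage parameters at least double and never exceed $\log n$. So the denominators of the fractions $\xi$ have product at most $n^{20}$. Every cut point has the form $\xi$ or $\xi\pm2^{-c}$ with $c\le3\log n$.

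Divide$(k)$ multiplies the common denominator of the endpoints by at most $2^k$, and it divides the width by $2^k$. It is applied only while the width exceeds $n^{-2}$, so these factors have product at most $n^3$. Hence all capacities in an operation have a common denominator $n^{O(1)}$. All costs have magnitude at most $n$.

*Cost of a round.* The pieces are disjoint. Scale the network of each piece to integers separately, and give the disjoint union of the networks to the solver. This takes at most five calls per round. The plain sweeps contribute at most $nd$ jumps in total.

Line 2 can be carried out by trying the denominators $1,2,\dots$ in turn. This takes $O(|U|)$ time, because $I$ itself contains a level, whose denominator is at most $|U|$. The remaining work is bounded by Lemmas 3 and 5. ∎

### 4.6 Step 2: Obtaining a fair distribution for each block

**Lemma 6.** Consider a block with $l$ users, $r<l$ jobs and $m_H$ edges. One flow computation and $O(m_H\log n)$ further time give an $O(l)$-word description of matchings $M(i)$, $i\in\mathbb Z_l$, such that:

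(a) every $M(i)$ covers all $r$ jobs and can be listed in $O(l)$ time;

(b) for every user $u$ there is an integer $a_u$ such that $M(i)$ covers $u$ if and only if $(i-a_u)\bmod l<r$.

*Proof.* All levels in the block equal $r/l$. By integrality of flows, there are nonnegative integers $y_e$ that sum to $r$ at each user and to $l$ at each job. Compute them, and make their support a forest by Fact 2.

Give each forest edge $e$ a cyclic interval of $\mathbb Z_l$ of length $y_e$, as follows. Root each tree. Place the intervals of the edges at the root consecutively, starting from 0. At any other vertex, place the intervals of the edges to its children consecutively, immediately after the interval of the edge to its parent.

The intervals at a job then partition $\mathbb Z_l$. Those at a user are disjoint, and their union is one cyclic interval of length $r$. Let $M(i)$ consist of the edges whose interval contains $i$. ∎

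*Proof of Theorem 1.* Apply Theorem 2 with $d=2+m/n$, so that $nd=O(m)$. Apply Lemma 6 to all blocks of level below 1, using a single flow computation.

In the piece $G[[1,\infty)]$ we have $f(S)\ge\lambda(S)\ge|S|$ for every set $S$ of users. By Hall's theorem, one more flow finds a matching $M^+$ in this piece that covers all its users.

To draw a matching, choose $i$ uniformly from $\mathbb Z_l$ in each block, and return the union of the matchings $M(i)$ with $M^+$. User $u$ is covered with probability $\min(1,\lambda_u)$, so the distribution is maxmin-fair by Lemma 1(d). This holds whichever optimal flows the solver returns, so a Las Vegas solver does not affect exactness. ∎

Every matching produced is maximum, since it has the same size as the vertex cover $\Gamma(T(1))\cup(L\setminus T(1))$.

## 5 Generalization to non-bipartite graphs

The matchable sets of any graph are the matchable sets on one side of some bipartite graph [5], and [9] uses this to reach general graphs. We need a version of the construction that has linear size.

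**Theorem 3.** Let $G$ be any graph and $\mathcal U$ any set of users. Given one maximum matching of $G$, a description of a maxmin-fair distribution can be computed with the flow computations and further time stated in Theorem 1. Each draw takes $O(m)$ expected time.

*Proof.* Let $M_0$ be the given matching. Let $V_D$ be the set of vertices missed by some maximum matching, $V_A$ the set of their other neighbours, and $V_C$ the remaining vertices. Call the components of the subgraph induced by $V_D$ *odd components*. The Gallai–Edmonds theorem [16] states that:

- an odd component has a perfect matching after any one of its vertices is deleted;
- every maximum matching is perfect on $V_C$, matches all but one vertex of each odd component internally, and matches $V_A$ into distinct odd components.

One augmenting-path search from $M_0$ finds this partition, in $O(m)$ time [7].

Build a bipartite graph $G'$ with left side $V$. Give each vertex of $V_A\cup V_C$ a private job. For an odd component with vertices $u_1,\dots,u_c$, add $c-1$ private jobs, the $i$-th adjacent to $u_i$ and $u_{i+1}$. Any $c-1$ of these vertices can be matched to those jobs. Finally, add a job for each $a\in V_A$, adjacent to the vertex $u_1$ of every odd component that contains a neighbour of $a$. The graph $G'$ has at most $3n$ vertices and $O(m)$ edges.

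We claim that, in both $G$ and $G'$, a set $S\subseteq V$ is matchable if and only if the odd components contained in $S$ can be assigned distinct neighbours in $V_A$. For $G'$ this follows from the construction. For $G$ the condition is necessary because these components have odd size.

For sufficiency in $G$, consider the bipartite graph between $V_A$ and the odd components. The assignment is a matching covering the components contained in $S$, and $M_0$ gives a matching covering $V_A$. By the Mendelsohn–Dulmage theorem [16], their union contains a matching covering both sets. It is found in linear time by inspecting the paths and cycles of the union. Realize it by edges of $G$.

In each odd component, delete the endpoint of its edge to $V_A$ if it has one, and a vertex outside $S$ otherwise. One augmentation from the restriction of $M_0$ suffices to match the rest of the component. Keep $M_0$ on $V_C$. In $O(m)$ time this gives a maximum matching of $G$ covering $S$, which proves the claim.

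Now delete from $G'$ the left vertices outside $\mathcal U$ and any isolated jobs. Run the algorithm of Section 4 with $d=2+m/n$, and convert each draw to a matching of $G$ as above. A draw covers a largest matchable set of users, so the converted matching covers exactly the same users. Definition 1 depends only on the sets of users covered, and the maximal such sets are the same in both graphs. Hence the distribution is maxmin-fair for $G$. ∎

## 6 On transparency and repeated deployment

García-Soriano and Bonchi suggest publishing the distribution before the draw. In the bipartite case, the intervals of Lemma 6 do this in $O(n)$ words, whereas an explicit list of the matchings can have quadratic size. If the same allocation is made repeatedly, the intervals also remove the need for a draw.

**Theorem 4.** After the computation of Theorem 1 or Theorem 3, let $p_u$ be the maxmin-fair probabilities. There is a deterministic sequence of maximum matchings $M_1,M_2,\dots$ such that, in every window of $W$ consecutive rounds:

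(a) each user $u$ is matched $\lfloor Wp_u\rfloor$ or $\lceil Wp_u\rceil$ times;

(b) the vector of these counts, sorted increasingly, is lexicographically largest among all sequences of $W$ matchings.

Each matching is generated in $O(n)$ time in the one-sided bipartite case, and in $O(m)$ time in general.

*Proof.* By the proof of Theorem 3, it suffices to treat the one-sided bipartite case. In round $t$, use $M^+$ together with $M(tr\bmod l)$ in each block with $l$ users and $r$ jobs.

Users covered by $M^+$ have $p_u=1$ and are always matched. For any other user $u$, Lemma 6(b) shows that the indicator of being matched in round $t$ is
$$\left\lfloor\frac{tr-a_u}{l}\right\rfloor-\left\lfloor\frac{(t-1)r-a_u}{l}\right\rfloor.$$
Over the window this telescopes to $\lfloor z+Wr/l\rfloor-\lfloor z\rfloor$ for some real $z$, which proves (a).

For (b), let $c$ be our vector of counts, and $c'$ that of any $W$ matchings. Fix an integer $h$ with $1\le h\le W$, and put $S=T(h/W)$. By (a), $c_u\le h$ on $S$ and $c_u\ge h$ outside $S$. In every round we match all of $\Gamma(S)$ into $S$. Therefore
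$$\sum_u\min(c_u,h)=Wf(S)+h|L\setminus S|\ \ge\ \sum_u\min(c'_u,h).$$
Suppose the sorted vectors first differ in a position where $c'$ is larger. Taking $h$ to be one more than the entry of $c$ in that position contradicts this inequality. ∎

## 7 Related work

The closest work is that of García-Soriano and Bonchi [9]. We keep their outline, decomposition followed by a lottery in each block, and their idea of serving all pieces with one flow computation. The fair probabilities are those of the egalitarian solution of Bogomolnaia and Moulin [2], which Roth, Sönmez and Ünver [22] extended to general graphs through the Gallai–Edmonds theorem. Li et al. [14] gave a polynomial algorithm based on parametric flow, and Chang, Khare and Shmoys [3] treat weighted variants.

The levels form a lexicographically optimal flow, or base, in the sense of Megiddo [19] and Fujishige [6]. Gallo, Grigoriadis and Tarjan [8] compute them within the time bound of one push-relabel computation, but their method is tied to that algorithm. Tarjan et al. [24] use logarithmically many calls to an arbitrary maximum flow solver.

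Replacing a convex cost by a piecewise linear one is classical [12], as is the relation between convex costs and nested cuts behind Lemma 3 (see [11]). Plain sweeps alone give $O(\log_d n)$ calls, which is already constant when $m\ge n^{1+\varepsilon}$. Our contribution is the passage from $\log_d n$ to $1+\log\log_d n$.

Chen et al. [4] solve flow problems with convex costs directly, in $m^{1+o(1)}$ time, a weaker bound than the near-linear one obtained through [25]. For the maximum matching needed in Theorem 3, one can use the $O(m\sqrt n)$ algorithm of [20] or the randomized $m^{1+o(1)}$ algorithm announced in [21].

Several of our tools come from other settings. Obtaining low discrepancy from an ordering that every relevant set crosses rarely is an idea from geometric discrepancy [17]. Line 4 of Algorithm 1 is the doubling search of Bentley and Yao [1]. Lemma 6 applies McNaughton's wrap-around rule [18] along a forest. The existence of circular arrangements as in Lemma 6(b) also follows from a theorem of van den Heuvel and Thomassé [10] on general matroids; our lemma is a fast construction for matchings. Lim, Neoh and Teh [15] study maximin objectives for repeated matching under more general valuations.

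## 8 Conclusions

Exact maxmin-fair matching reduces to $O(\log\log n)$ minimum-cost flows of linear size, together with one maximum matching outside the one-sided bipartite case. The saving comes from the integrality of jobs, which forces users into clusters that grow as their probabilities become better known.

The result is asymptotic: we have not optimized the constants or run experiments. We do not know whether a constant number of minimum-cost flows suffices on sparse graphs, or whether $o(\log n)$ calls suffice when the solver computes only maximum flows.

## Appendix A. Proofs for Section 3: levels and fair decompositions

**Proof of Lemma 1.** The assignments form a product of simplices, one for each job. By the optimality conditions for a convex function, an assignment minimizes $\sum_u x_u^2$ if and only if every job gives positive value only to its neighbours of least load. Fix such an assignment $x^*$.

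(a) A job in $\Gamma(T(t))$ has a neighbour of level below $t$, so it gives all its value to $T(t)$. Equation (1) then yields $f(T(t))=\lambda(T(t))$. Subtracting this identity for two consecutive sets $T(t)$ shows that the users of any one level have integral total load. This bounds the denominator. The users of level 0 would have no neighbours, so there are none.

(b) By (1), $\phi_t(S)\ge\sum_{u\in S}(\lambda_u-t)$. By (a), equality holds for $S=T(t)$. Subtracting the two gives the claim.

(c) Every edge in the support of $x^*$ joins a user and a job of the same level, and every vertex lies on such an edge. So $x^*$ restricts to an assignment of the piece with the same loads. The restriction still satisfies the optimality condition.

(d) Suppose $D[u]>p_u$. Then $p_u=\lambda_u<1$. The set $S=\{v\in L:\lambda_v\le\lambda_u\}$ equals $T(t)$ for some $t$, so
$$\sum_{v\in S}D[v]\le f(S)=\sum_{v\in S}p_v.$$
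Since $u\in S$, some $v\in S$ has $D[v]<p_v\le p_u$. ∎

**Proof of Lemma 2.** We use, in order, the optimality of $Z$, the submodularity of $f$, and the fact that $f\ge\lambda$ with equality at $T$:

$$w(T\setminus Z)\le f(Z\cup T)-f(Z)\le f(T)-f(Z\cap T)\le\lambda(T\setminus Z),$$

$$w(Z\setminus T)\ge f(Z)-f(Z\cap T)\ge f(Z\cup T)-f(T)\ge\lambda(Z\setminus T).$$

This proves (a), and (b) follows from the first line. If $Z\not\subseteq T$, the first inequality of the second line is strict, because $Z$ is the smallest minimizer. Some $u\in Z\setminus T$ then has $w_u>\lambda_u$, which proves (c). ∎
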